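# A short proof of the Lagrange multiplier theorem for low-rank approximation of a correlation matrix under a spectral gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nearest matrix of rank at most $n$ with a prescribed diagonal can be sought by minimizing a convex function of Lagrange multipliers. Zhang and Wu proved that a minimizer yields a global solution, provided that the $n$th and $(n+1)$th singular values of the shifted matrix differ there. In this paper we prove their theorem by applying the Eckart–Young inequality to a rescaled matrix and completing a square. The proof uses no limits, no eigenvector perturbation theory and no subdifferentials. Under the same gap condition it also shows that the solution is unique, with an explicit growth bound. Short proofs of the accompanying results on positive semi-definiteness and on the descent method are included.

*Keywords:* Low-rank matrix approximation; Correlation matrix; Lagrange method; Eckart–Young inequality; Spectral gap

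## 1. Introduction

The best low-rank approximation of a symmetric matrix is obtained by truncating its spectral decomposition. In the calibration of interest-rate models, the approximation must also keep the unit diagonal of a correlation matrix, and truncation generally destroys that diagonal. Zhang and Wu [11] proposed to shift the diagonal by a vector of Lagrange multipliers before truncating, and to choose the shift by convex minimization. Their main result [11, Theorem 4.4] says that if the $n$th and $(n+1)$th singular values are separated at an optimal shift, then the rank-$n$ truncation has the required diagonal and is a global solution.

The difficulty is to show that the diagonal is correct, since the function being minimized is not differentiable everywhere. In [11] a subgradient inequality is written at nearby multipliers and passed to the limit, which requires the continuity of the truncated matrix. One may instead use Danskin's theorem [4], which rests on a compactness argument and needs the uniqueness of the best approximation. Grussler, Rantzer and Giselsson [10, Proposition 3] treat general convex constraints and also obtain the uniqueness of the solution. They use Fenchel duality and the subdifferential of a matrix norm, as does [9]. Related work on the dual method and on the correlation problem can be found in [1,7,8].

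Our proof replaces this analysis by one explicit step. If the ratio of the two singular values is at most $\rho<1$, the discarded part of the matrix can be divided by $\rho$ without changing the truncation. It follows that a step of length $1-\rho$ along the diagonal error lowers the objective by at least $1-\rho$ times the squared error. At a minimizer the error is therefore zero. The only tool is the Eckart–Young inequality, which is already needed to formulate the method.

The ingredients have precedents. Extending a normal segment to obtain a quadratic inequality is a standard device for sets of positive reach, due to Federer [6, Section 4.8]. For the rank constraint, inequality (7) below is the inner product condition of Barber and Ha [2]. The passage from (5) to (6) is a one-point form of the familiar duality between strong convexity and smoothness. Our contribution is to combine these into a proof of the theorem, which to our knowledge has not been done before.

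The paper is arranged as follows. Section 2 recalls where the problem comes from, and Section 3 sets up the multiplier method. Section 4 opens with the new proof, which consists of Lemma 4.1 and Theorem 4.2, and then treats positivity and the descent method. Section 5 gives examples that test the constant and the hypotheses, and Section 6 concludes. The Eckart–Young inequality is proved in Appendix A.

*Notation.* We write $\operatorname{diag}(A)$ for the vector of diagonal entries of $A$, and $D$, $D^*$ for the diagonal matrices built from vectors $d$, $d^*$. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$, the Euclidean norm is $\|\cdot\|_2$, and $e_i$ is the $i$th coordinate vector. The set of all real $N\times N$ matrices of rank at most $n$, symmetric or not, is $\mathscr R_n$.

## 2. Origin of the approximation problem

In the market model of interest rates [3], $N$ forward rates are driven by $n$ independent Brownian motions. Their correlation matrix is the Gram matrix of $N$ unit vectors in $\mathbb R^n$. It is thus positive semi-definite, with unit diagonal and rank at most $n$. A historical correlation matrix usually has full rank, and must be replaced by a nearby matrix of this kind.

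Following [11], we let $C=(c_{ij})$ be any real symmetric matrix of order $N$, fix $1\le n<N$, and consider

$$
\min\ \|C-Y\|_F\quad\text{s.t.}\quad Y\in\mathscr R_n,\quad \operatorname{diag}(Y)=\operatorname{diag}(C). \tag{1}
$$

A matrix satisfying the constraints is called feasible. Semi-definiteness is not imposed, and we return to it in Theorem 4.3.

## 3. The Lagrange multiplier problem

The Lagrange function of (1) is

$$
L(Y,d)=-\|C-Y\|_F^2-2d^{\mathrm T}\operatorname{diag}(C-Y)=\|d\|_2^2-\|C+D-Y\|_F^2, \tag{2}
$$

and the multiplier problem is to minimize

$$
V(d)=\max_{Y\in\mathscr R_n}L(Y,d).
$$

The inner maximum is given by the *Eckart–Young inequality* [5]. If $u_1,\dots,u_N$ are orthonormal and $|\mu_1|\ge\dots\ge|\mu_N|$, then

$$
\Big\|\sum_{j=1}^N\mu_ju_ju_j^{\mathrm T}-Y\Big\|_F^2\ \ge\ \sum_{j>n}\mu_j^2\qquad\text{for all }Y\in\mathscr R_n. \tag{3}
$$

Take a spectral decomposition of $C+D$ with $|\lambda_1|\ge\dots\ge|\lambda_N|$, and put

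$$
C+D=\sum_{j=1}^N\lambda_ju_ju_j^{\mathrm T},\qquad C(d)=\sum_{j\le n}\lambda_ju_ju_j^{\mathrm T}.
$$

Ties may be broken in any way, and we write $\lambda_j(d)$ when the dependence on $d$ matters. By (2) and (3), $V(d)=L(C(d),d)$.

We say that *the gap condition holds at $d$* if

$$
|\lambda_{n+1}(d)|\le\rho\,|\lambda_n(d)|\qquad\text{for some }\rho\in(0,1). \tag{4}
$$

This means that $|\lambda_n|>|\lambda_{n+1}|$ or $\lambda_{n+1}=0$.

**Remark.** The hypothesis in [11, Theorem 4.4] is worded as simplicity of $\lambda_n$. It is used there to make the inner maximizer unique, which Section 3 of [11] identifies with $|\lambda_n|>|\lambda_{n+1}|$. Condition (4) covers this. One could also read "simple" literally, allowing $\lambda_{n+1}=-\lambda_n$. For correlation matrices we prove the theorem under that reading too (Theorem 4.3(3)). For general symmetric matrices that reading makes it false (Example 2).

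For completeness we recall why minimizers exist [11, Theorem 4.1].

**Theorem 3.1.** *The function $V$ is convex and continuous, and $V(d)\to+\infty$ as $\|d\|_2\to\infty$. Hence it has a minimizer, and every local minimizer is global.*

**Proof.** As a finite maximum value of a family of affine functions of $d$, $V$ is convex, and hence continuous. Choose $i$ with $|d_i|$ largest. Taking $Y=(c_{ii}+d_i)e_ie_i^{\mathrm T}$ in (2) gives

$$
V(d)\ge(c_{ii}+d_i)^2-\|C\|_F^2-2d^{\mathrm T}\operatorname{diag}(C).
$$

The first term grows quadratically with $\|d\|_2$, and the others at most linearly. □

## 4. Proof of the equivalence

The whole argument is contained in the following lemma.

**Lemma 4.1.** *Suppose that (4) holds at $d$. Put $\delta=1-\rho$, $X=C(d)$ and $r=\operatorname{diag}(C-X)$. Then*

$$
L(Y,d)\le V(d)-\delta\|Y-X\|_F^2\qquad\text{for all }Y\in\mathscr R_n, \tag{5}
$$

*and*

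$$
V(d+\delta r)\le V(d)-\delta\|r\|_2^2. \tag{6}
$$

**Proof.** Let $Y\in\mathscr R_n$, and write $E=C+D-X$ and $Z=Y-X$. The matrix $X+E/\rho$ has the eigenvectors $u_j$ and the eigenvalues

$$
\lambda_1,\ \dots,\ \lambda_n,\ \lambda_{n+1}/\rho,\ \dots,\ \lambda_N/\rho .
$$

By (4) these are still non-increasing in magnitude. Applied to this matrix, (3) reads $\|E/\rho-Z\|_F^2\ge\|E/\rho\|_F^2$, that is,

$$
2\langle E,Z\rangle\le\rho\|Z\|_F^2. \tag{7}
$$

By (2),

$$
L(Y,d)-V(d)=\|E\|_F^2-\|E-Z\|_F^2=2\langle E,Z\rangle-\|Z\|_F^2\le-\delta\|Z\|_F^2,
$$

which is (5).

Now let $s=\operatorname{diag}(C-Y)$. The diagonal of $Z$ is $r-s$, so $\|Z\|_F\ge\|r-s\|_2$. From (2) and (5),

$$
\begin{aligned}
L(Y,d+\delta r)&=L(Y,d)-2\delta\,r^{\mathrm T}s\\
&\le V(d)-\delta\big(\|r-s\|_2^2+2r^{\mathrm T}s\big)\\
&=V(d)-\delta\big(\|r\|_2^2+\|s\|_2^2\big).
\end{aligned}
$$

Dropping $\|s\|_2^2$ and maximizing over $Y$ gives (6). □

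The theorem of Zhang and Wu follows at once.

**Theorem 4.2.** *Let $d^*$ be a minimizer of $V$ at which (4) holds, and let $X=C(d^*)$. Then $\operatorname{diag}(X)=\operatorname{diag}(C)$, and $X$ is the unique solution of (1). More precisely, $V(d^*)=-\|C-X\|_F^2$, and every feasible $Y$ satisfies*

$$
\|C-Y\|_F^2\ \ge\ \|C-X\|_F^2+(1-\rho)\|Y-X\|_F^2. \tag{8}
$$

**Proof.** Since $d^*$ is a minimizer, (6) forces $r=0$, so $X$ is feasible. For every feasible $Y$, including $X$, we have $L(Y,d^*)=-\|C-Y\|_F^2$. Hence $V(d^*)=-\|C-X\|_F^2$, and (5) becomes (8). □

This completes the proof of the main theorem. In the rest of the section we derive the results that accompany it in [11].

We begin with semi-definiteness [11, Theorem 4.5]. The statement in [11] about the sign of $d^*$ needs a correction when $C$ has a zero row (Example 3). On the other hand, it needs no gap condition.

**Theorem 4.3.** *Let $C$ be positive semi-definite and let $d^*$ be a minimizer of $V$.*

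1. *If $c_{kk}>0$, then $d_k^*\ge0$.*
2. *If (4) holds at $d^*$, then $C(d^*)$ is positive semi-definite.*
3. *If all $c_{ii}>0$ and $\lambda_n(d^*)$ is a simple eigenvalue, then (4) holds at $d^*$.*

**Proof.** For part 1, suppose that $c_{kk}>0$ and $d_k^*<0$. Put $\mu=d_k^*/2$, define $d$ by $d_i=\max(d_i^*,\mu)$, and let $Y=C(d)$. Every eigenvalue $\lambda_j$ of $C+D$ is at least $\mu$. Take an index $i$ with $d_i=\mu$, and put $w_i=\sum_{j\le n}u_j(i)^2$. Then

$$
c_{ii}+\mu-y_{ii}=\sum_{j>n}\lambda_ju_j(i)^2\ge\mu(1-w_i),
$$

so $c_{ii}-y_{ii}\ge-\mu w_i\ge0$. Moreover $c_{kk}-y_{kk}>0$: this is clear if $w_k>0$, while $w_k=0$ gives $y_{kk}=0$.

The vector $d-d^*$ is nonnegative, is supported on the indices with $d_i=\mu$, and has a positive $k$th entry. Therefore

$$
V(d^*)\ge L(Y,d^*)=V(d)+2(d-d^*)^{\mathrm T}\operatorname{diag}(C-Y)>V(d),
$$

a contradiction.

For part 2, let $X=C(d^*)$. If $c_{ii}=0$, the $i$th row and column of $C$ vanish. Replacing that row and column of $X$ by zeros preserves feasibility and does not increase the distance to $C$. By the uniqueness in Theorem 4.2, $Xe_i=0$. Together with part 1, this shows that

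$$
X^3=X(C+D^*)X=XCX+\sum_i d_i^*(Xe_i)(Xe_i)^{\mathrm T}
$$

is positive semi-definite. Since $X$ is symmetric, $X$ is positive semi-definite as well.

In part 3, all eigenvalues of $C+D^*$ are nonnegative by part 1. Simplicity of $\lambda_n$ then gives $\lambda_n>\lambda_{n+1}\ge0$. □

Lemma 4.1 also shortens the analysis of the descent method of [11], which we state without a stopping test.

**Algorithm.** Choose $d^{(0)}$, and for $k=0,1,\dots$ do the following.

1. Compute $r^{(k)}=\operatorname{diag}(C-C(d^{(k)}))$.
2. Choose $t_k\ge0$ to minimize $V(d^{(k)}+t\,r^{(k)})$ over $t\ge0$.
3. Set $d^{(k+1)}=d^{(k)}+t_kr^{(k)}$.

**Proposition 1.** *The sequence $\{d^{(k)}\}$ is bounded. Suppose that it has an accumulation point $d^*$ with $|\lambda_n(d^*)|>|\lambda_{n+1}(d^*)|$. Then $d^*$ minimizes $V$. If in addition no $c_{ii}$ is zero, then $d^*$ is the only minimizer and $d^{(k)}\to d^*$.*

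**Proof.** The values $V(d^{(k)})$ do not increase. By Theorem 3.1 the sequence is bounded and $V(d^{(k)})\to V(d^*)$.

Fix $\rho\in(0,1)$ with $|\lambda_{n+1}(d^*)|<\rho|\lambda_n(d^*)|$, and consider a subsequence tending to $d^*$. Singular values are continuous, so (4) eventually holds along it with this $\rho$. By (6),

$$
(1-\rho)\|r^{(k)}\|_2^2\le V(d^{(k)})-V(d^{(k+1)})\to0 .
$$

For any $d$ we then have, along the subsequence,

$$
V(d)\ge L(C(d^{(k)}),d)=V(d^{(k)})-2(d-d^{(k)})^{\mathrm T}r^{(k)}\to V(d^*).
$$

Thus $d^*$ is a minimizer.

Let $d$ be any minimizer. By Theorem 4.2, $X=C(d^*)$ is feasible, so $L(X,d)=L(X,d^*)=V(d)$. Hence $X$ is a nearest point of $\mathscr R_n$ to $C+D$. Scaling a row of $X$ keeps it in $\mathscr R_n$, so each row of $X$ is orthogonal to the corresponding row of $C+D-X$. This gives

$$
c_{ii}d_i=\sum_j x_{ij}(x_{ij}-c_{ij}),
$$

a formula for the multipliers of the kind introduced in [8]. If no $c_{ii}$ is zero, it determines $d$, so $d=d^*$. Every accumulation point has the value $V(d^*)$ and therefore equals $d^*$. □

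In [11] the last assertion is made under a different assumption, namely that $C$ cannot be permuted to block diagonal form. For positive semi-definite $C$, that assumption implies ours. For indefinite $C$ it does not ensure uniqueness (Example 4).

## 5. Examples

We will use the following observation. If $C(d)$ is feasible, then $d$ minimizes $V$, because $V(d')\ge L(C(d),d')=V(d)$ for all $d'$. In all the examples $n=1$.

**Example 1.** The constant in (8) cannot be increased. For $0<a<1$ take

$$
C=\begin{pmatrix}1&a\\a&1\end{pmatrix},\qquad X=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad Y=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
$$

At $d^*=(1-a,1-a)^{\mathrm T}$ the eigenvalues are $2$ and $2-2a$, and $C(d^*)=X$ is feasible. With $\rho=1-a$, both sides of (8) equal $2(1+a)^2$.

**Example 2.** For indefinite $C$, the gap must be measured in absolute value. Let $C$ be diagonal with entries $1,-1$. Then

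$$
V(d)=\|d\|_2^2-\min\{(d_1+1)^2,(d_2-1)^2\}\ \ge\ \tfrac12(d_1-1)^2+\tfrac12(d_2+1)^2-2,
$$

and the value $-2$ is attained at $d^*=(1,-1)^{\mathrm T}$. The eigenvalues $2$ and $-2$ of $C+D^*$ are both simple, but neither truncation is feasible.

**Example 3.** Let $C$ be diagonal with entries $1,0$, and let $d^*=(0,-\tfrac12)^{\mathrm T}$. Then $C(d^*)=C$, so $d^*$ is a minimizer. It satisfies (4) and has a negative entry. The condition $c_{kk}>0$ in Theorem 4.3(1) is therefore needed.

**Example 4.** Let

$$
C=\begin{pmatrix}4&3&1\\3&4&-1\\1&-1&0\end{pmatrix},\qquad x=\begin{pmatrix}2\\2\\0\end{pmatrix},\qquad v=\begin{pmatrix}1\\-1\\1\end{pmatrix}.
$$

For $d=(1,1,1+t)^{\mathrm T}$ we have $C+D=xx^{\mathrm T}+(vv^{\mathrm T}+te_3e_3^{\mathrm T})$. The matrix in parentheses annihilates $x$ and has spectral norm at most $3+|t|$, while $\|x\|_2^2=8$. For $|t|<5$ it follows that $C(d)=xx^{\mathrm T}$, which is feasible. All these vectors $d$ are minimizers, although $C$ cannot be permuted to block diagonal form. So the uniqueness statements in [11, Theorem 4.2 and Proposition 1] do not hold for all symmetric matrices.

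## 6. Conclusion

We have derived the main theorem of Zhang and Wu from the Eckart–Young inequality by a finite algebraic computation. The key estimate (6) is also informative away from the optimum. At any multiplier satisfying the gap condition, it gives

$$
(1-\rho)\,\|\operatorname{diag}(C-C(d))\|_2^2\le V(d)-\min V .
$$

As in the original theorem, the gap at the minimizer is an assumption. We have not revisited the analysis in [11] of tied singular values, nor the uniqueness of the multiplier in that case.

## Appendix A. Proof of the Eckart–Young inequality

The following argument is the standard one. Let $A=\sum_j\mu_ju_ju_j^{\mathrm T}$, and let $P$ be the orthogonal projector onto an $n$-dimensional subspace containing the columns of $Y$. The numbers $p_j=\|Pu_j\|_2^2$ lie in $[0,1]$ and have sum $n$. Since $(I-P)Y=0$,

$$
\|A-Y\|_F^2\ge\|(I-P)A\|_F^2=\sum_j\mu_j^2-\sum_j\mu_j^2p_j .
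$$

Moreover,

$$
\sum_j\mu_j^2p_j=n\mu_n^2+\sum_j(\mu_j^2-\mu_n^2)p_j\le n\mu_n^2+\sum_{j\le n}(\mu_j^2-\mu_n^2)=\sum_{j\le n}\mu_j^2 .
$$

The two estimates give (3). □
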